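\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Why Is the Optimal Allocation for Feature Acquisition\\ a Threshold Rule?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Richman and Mannor showed how the noisy features of a linear classifier should share a budget: all of it is spent, the funded features have the same marginal gain, and a feature whose initial gain is below this level receives nothing. We prove their theorem by testing the optimum in a single direction, toward the allocation that gives everything to the feature of largest marginal gain. The resulting chain of inequalities begins and ends with the same number, and the theorem is its equality case. The proof uses no Hessian, no multiplier theorem and no exchanges between pairs of features. It also needs neither convexity nor differentiability of the loss as a function of the noise level.
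\end{abstract}

\section{Introduction}

A classifier is limited by the quality of its measurements, and quality costs power, bandwidth or time. When the features draw on one budget, making one of them more accurate makes another less so. Richman and Mannor \cite{RM} posed the joint choice of a classifier and a division of the budget as an optimization problem. Their central result \cite[Theorem 1]{RM} describes the optimal division by a threshold rule, from which their explicit allocations are computed.

In this work we ask how little is needed to prove that rule. Let $R$ be the budget, $r$ an optimal allocation, $g_i$ the marginal gain of feature $i$, and $\lambda$ the largest of these gains. Moving toward the allocation that spends all of $R$ on a best feature cannot help. This is the first inequality in
\[
\lambda R\;\le\;\sum_i g_ir_i\;\le\;\lambda\sum_i r_i\;\le\;\lambda R,
\]
and the other two are immediate. All three are therefore equalities, so the budget is spent and every funded feature has gain $\lambda$.

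{\bf Related works.} The proof in \cite{RM} establishes convexity by computing a Hessian and then applies the Karush--Kuhn--Tucker (KKT) theorem. Berthet and Chandrasekaran \cite{BC} also use the KKT conditions, for similar allocation problems in statistical estimation.

The equality of marginal gains is much older. For separable objectives it is known as Gibbs' lemma \cite{Danskin}; its history is surveyed in \cite{Patriksson}. The simplest earlier proof that we know moves a little resource from one coordinate to another. See \cite[Section 2.1]{Bertsekas} for a differentiable function on a simplex, and \cite[Lemma 1]{Xing} for the separable threshold rule with an inequality budget.

Our argument is borrowed from two other fields. Differentiating toward a vertex, and noting that an average can equal a maximum only if all its terms of positive weight do, is the reasoning behind the equivalence theorems of optimal design \cite{KW,Whittle,Kiefer}. The difference $\lambda R-\sum_i g_ir_i$ is the Frank--Wolfe gap \cite{FW,Pokutta}, whose connection with dual prices and complementarity is described in \cite{BP}. We claim no new technique. We show that this one computation, carried out with the budget left as an inequality, suffices for the theorem of \cite{RM}.

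{\bf Contributions.}
\begin{itemize}
\item We prove the allocation theorem from one directional derivative, without appeal to any result on constrained optimization.
\item We identify the threshold as the largest marginal gain and weaken the assumptions on the loss.
\item We make the boundary condition of the theorem precise, and we cover noise levels that are infinite at zero resource.
\end{itemize}

Section \ref{sec:alloc} gives the model, the theorem and its first consequences. Section \ref{sec:compare} compares the proofs, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Uncertainty allocation: The threshold rule}\label{sec:alloc}

A linear classifier $(w,b)$ uses $d$ features, and feature $i$ is acquired with resource $r_i$. The expected cost depends on $r=(r_1,\ldots,r_d)$ only through a scalar noise level $\sigma(w,b,r)$. For a budget $R>0$, the problem is
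\begin{equation}\label{problem}
\begin{array}{ll}
\min\limits_{w,b,r} & \tilde L\big(w,b,\sigma(w,b,r)\big)\\[4pt]
\text{s.t.} & \sum_{i=1}^d r_i\le R,\qquad r_i\ge0\quad\forall i.
\end{array}
\end{equation}
In \cite{RM} a loss is called \emph{acceptable} when $\tilde L$ is convex and strictly increasing in $\sigma$, and $\sigma$ is positive, convex in $r$, and strictly decreasing in each $r_j$ for $r_j>0$.

We fix the classifier under discussion and abbreviate $\sigma(w,b,r)$ to $\sigma(r)$. Only the following part of acceptability is needed.
\begin{itemize}
\item[(A1)] $\tilde L(w,b,\cdot)$ is strictly increasing.
\item[(A2)] $\sigma$ is convex on $[0,\infty)^d$, and for at least one $j$ it is strictly decreasing in $r_j$ for $r_j>0$.
\end{itemize}
We allow $\sigma=+\infty$, with infinite cost, since this occurs at zero resource in the examples of \cite{RM}. Strict decrease is required only from points where $\sigma$ is finite. Derivatives at the boundary of the orthant are one-sided.

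The \emph{marginal gain} and the \emph{initial gain} of feature $i$ at the allocation $r$ are
\[
g_i=-\frac{\partial\sigma}{\partial r_i}(r),\qquad
\gamma_i=-\frac{\partial\sigma}{\partial r_i}(r_1,\ldots,r_{i-1},0,r_{i+1},\ldots,r_d).
\]
We put $\gamma_i=+\infty$ if $\sigma$ is infinite at the latter point. The next statement contains \cite[Theorem 1]{RM}.

\begin{theorem}\label{main}
Let $(w,b,r)$ be an optimal solution of (\ref{problem}) with finite cost. Suppose that (A1) and (A2) hold, as they do for every acceptable loss, and that $\sigma$ is differentiable at $r$. Then $\sum_{i=1}^d r_i=R$, the number $\lambda=\max_i g_i$ is positive, and for every $i$,
\begin{equation}\label{rule}
\begin{array}{ll}
r_i=0 & \text{if }\gamma_i<\lambda,\\
g_i=\lambda & \text{otherwise.}
\end{array}
\end{equation}
\end{theorem}

\begin{remark}\label{partial}
The proof in \cite{RM} takes two derivatives of both $\tilde L$ and $\sigma$, although the statement mentions only first partial derivatives of $\sigma$. Theorem \ref{main} remains true if we assume only that the partial derivatives $g_i$ exist, even with $g_i=+\infty$ allowed when $r_i=0$. The appendix gives the short addition to the proof.
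\end{remark}

\begin{remark}
The initial gain is written $-\frac{\partial\sigma}{\partial r_i}(w,0)$ in \cite{RM}. The zero must refer to coordinate $i$ alone, as in our definition of $\gamma_i$. For separable $\sigma$ it makes no difference, but in general the rule fails if the derivative is taken at the origin. For example, let $\tilde L=\sigma=e^{-2r_1-r_2}$ and $R=1$. The optimum is $r=(1,0)$, which forces $\lambda=g_1=2e^{-2}$. The gain of the second feature at the origin is $1>\lambda$, yet $g_2=e^{-2}\ne\lambda$.
\end{remark}

\subsection{Examples}

\paragraph{Example 1: Independent Gaussian noise}
Let the noise in feature $i$ have variance $v_i(r_i)$, where $v_i$ is convex, strictly decreasing and differentiable where finite. Let $w\neq0$, and let the cost be strictly increasing in the variance of the score $w^\top x+b$, as it is for the square loss. Since $\tilde L$ need not be convex, we may take this variance itself as the noise level:
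\[
\sigma(r)=\sum_{i:\,w_i\ne0}w_i^2v_i(r_i).
\]
Then $g_i=-w_i^2v_i'(r_i)$ and $\gamma_i=-w_i^2v_i'(0)$ when $w_i\neq0$. Thus, for a given $\lambda$, rule (\ref{rule}) splits into one-variable conditions. A feature with $w_i=0$ has $\gamma_i=0$ and is not funded.

\paragraph{Example 2: Power laws}
Take $v_i(t)=t^{-p}$ with $p>0$. If $w_i\ne0$ then $\gamma_i=+\infty$, so $pw_i^2r_i^{-p-1}=\lambda$. Spending the budget gives
\[
r_i=\frac{R\,|w_i|^{2/(p+1)}}{\sum_{j=1}^d|w_j|^{2/(p+1)}}.
\]
The cases $p=2$ and $p=1$ are the allocations in Examples 2 and 3 of \cite{RM}.

\subsection{Performance analysis}

Away from the optimum, the slack in the chain of inequalities bounds the possible improvement. This is the standard Frank--Wolfe bound \cite{Pokutta}, and it gives the converse of the theorem for a fixed classifier.

\begin{corollary}\label{gap}
Assume (A1) and (A2). Let $\sigma$ be finite and differentiable at a feasible allocation $r$, and put $\lambda=\max_i g_i$. For every feasible allocation $s$,
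\[
\sigma(r)-\sigma(s)\le\lambda\Big(R-\sum_{i=1}^d r_i\Big)+\sum_{i=1}^d(\lambda-g_i)r_i.
\]
In particular, if $r$ spends the budget and satisfies (\ref{rule}), it is optimal for the classifier $(w,b)$.
\end{corollary}

\section{Comparison with earlier proofs}\label{sec:compare}

The proof in \cite{RM} has three stages: a Hessian lemma for the composite cost, the KKT theorem with $d+1$ multipliers, and a rescaling by $\partial\tilde L/\partial\sigma$. None of these is used here. That proof also leaves the saturation of the budget and the sign of $\lambda$ to the reader, whereas ours includes both.

The exchange proof, as written in \cite[Lemma 1]{Xing}, treats three claims separately:
\begin{enumerate}
\item the budget is spent;
\item any two funded features have equal gains;
\item an unfunded feature has no larger gain than a funded one.
\end{enumerate}
The version in \cite{Bertsekas} handles the last two together, using a perturbation for each funded coordinate and each other coordinate, and it assumes the first. In our proof the third claim holds by the definition of $\lambda$. The first two come from a single perturbation, as the equality cases of two adjacent inequalities. The remaining steps, that $\lambda>0$ and the passage from $g_i$ to $\gamma_i$, are needed in any of these proofs to reach the form (\ref{rule}).

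The saving over \cite{RM} is the whole of its optimization machinery. The saving over the exchange proof, which is already elementary, is modest: one test direction replaces a family of them and a separate budget argument.

\section{Conclusion}\label{sec:conclusion}

The threshold rule follows from the fact that an optimum cannot be improved by moving toward one vertex of the feasible set. The argument uses the loss only through its monotonicity in the noise level, and it does not use the linearity of the classifier. It therefore applies to any family of classifiers whose cost satisfies (A1) and (A2). We have not revisited the adversarial and online results of \cite{RM}.

\section{Appendix}

Throughout, $e_1,\ldots,e_d$ are the coordinate vectors.

\paragraph{Proof of Theorem \ref{main}}
\begin{proof}
Choose $k$ with $g_k=\lambda$. For the coordinate $j$ in (A2), convexity gives
\[
\lambda\ge g_j\ge\sigma(r+e_j)-\sigma(r+2e_j)>0.
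\]
By (A1), $r$ minimizes $\sigma$ over the feasible allocations, which include the segment from $r$ to $Re_k$. The derivative of $\sigma$ at $r$ along this segment, $\sum_i g_ir_i-\lambda R$, is therefore nonnegative. Hence
\begin{equation}\label{chain}
\lambda R\;\le\;\sum_{i=1}^d g_ir_i\;\le\;\lambda\sum_{i=1}^d r_i\;\le\;\lambda R.
\end{equation}
Equality holds throughout, so $\sum_i r_i=R$, and $g_i=\lambda$ whenever $r_i>0$.

If $r_i>0$, then $\gamma_i\ge g_i=\lambda$ by convexity. If $r_i=0$, then $\gamma_i=g_i\le\lambda$. In both cases (\ref{rule}) holds.
\end{proof}

\paragraph{Proof of Remark \ref{partial}}
\begin{proof}
Differentiability was used only for the first inequality in (\ref{chain}). We recover it by a standard averaging argument (compare \cite[Theorem 25.2]{Rockafellar}). Put $u=Re_k-r$. For $0<t\le1/d$, the feasible point $r+tu$ is the average of the $d$ points $r+td\,u_ie_i$, all of which lie in the orthant. By optimality and convexity,
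\[
0\le\frac{\sigma(r+tu)-\sigma(r)}{t}
\le\sum_{i:\,u_i\ne0}\frac{\sigma(r+td\,u_ie_i)-\sigma(r)}{td}
\;\xrightarrow[t\downarrow0]{}\;-\sum_{i:\,u_i\ne0}g_iu_i.
\]
Every index $i\ne k$ in the sum has $r_i>0$, so its $g_i$ is finite. If $g_k=+\infty$, then $r_k=0$ and $u_k=R>0$, and the limit is $-\infty$, which is impossible. Thus $\lambda$ is finite, and the limit equals $\sum_i g_ir_i-\lambda R$, as required.
\end{proof}

\paragraph{Proof of Corollary \ref{gap}}
\begin{proof}
The proof that $\lambda>0$ did not use optimality. By convexity and the feasibility of $s$,
\[
\sigma(r)-\sigma(s)\le\sum_{i=1}^d g_i(s_i-r_i)\le\lambda R-\sum_{i=1}^d g_ir_i,
\]
which is the stated bound. Under (\ref{rule}), each $i$ has $r_i=0$ or $g_i=\lambda$. If the budget is also spent, the bound is zero, and (A1) shows that $r$ is optimal for $(w,b)$.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}

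\bibitem{BC} Q.~Berthet and V.~Chandrasekaran. Resource allocation for statistical estimation. arXiv:1412.6613, 2014.

\bibitem{Bertsekas} D.~P. Bertsekas. \emph{Nonlinear Programming}. Athena Scientific, second edition, 1999.

\bibitem{BP} G.~Braun and S.~Pokutta. Dual prices for Frank--Wolfe algorithms. arXiv:2101.02087, 2021.

\bibitem{Danskin} J.~M. Danskin. \emph{The Theory of Max-Min and its Application to Weapons Allocation Problems}. Springer, 1967.

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{Kiefer} J.~Kiefer. General equivalence theory for optimum designs (approximate theory). \emph{Annals of Statistics}, 2(5):849--879, 1974.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem{Patriksson} M.~Patriksson. A survey on the continuous nonlinear resource allocation problem. \emph{European Journal of Operational Research}, 185(1):1--46, 2008.

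\bibitem{Pokutta} S.~Pokutta. The Frank--Wolfe algorithm: a short introduction. arXiv:2311.05313, 2023.

\bibitem{RM} O.~Richman and S.~Mannor. How to allocate resources for features acquisition? arXiv:1607.02763, 2016.

\bibitem{Rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Whittle} P.~Whittle. Some general points in the theory of optimal experimental design. \emph{Journal of the Royal Statistical Society, Series B}, 35:123--130, 1973.

\bibitem{Xing} C.~Xing, Y.~Jing, S.~Wang, S.~Ma, and H.~V. Poor. New viewpoint and algorithms for water-filling solutions in wireless communications. arXiv:1808.01707, 2018.

\end{thebibliography}
}

\end{document}
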